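\documentclass[final]{siamltex}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\usepackage{amsmath,amssymb,times}

\title{The strict homogeneous S-Lemma by the intermediate value theorem,
with application to switched nonlinear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the strict homogeneous S-Lemma (the
SHS-Lemma) of Zhang, Zhang and Sun, for every dimension, degree and dilation.

The hypothesis of that lemma supplies a point $(a,b)$ such that the map
$(f,g)$ takes neither of the values $\pm(a,b)$. Apart from two trivial cases,
the required multiplier turns out to be $a/b$, and the intermediate value
theorem suffices to verify this. No description of the range of $(f,g)$ and no
separation of convex sets is needed.

As a consequence, a stable convex combination of the two sub-systems of a
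switched nonlinear system is obtained by an explicit formula.
\end{abstract}

\section{Introduction and Preliminaries}\label{intro}

\subsection{S-Lemma}

The S-Lemma of Yakubovich \cite{Yakubovich} certifies by a single multiplier
that one quadratic inequality follows from another; see \cite{Polik} for a
survey. For $f,g:R^n\to R$, call $f$ \emph{strictly copositive} with $g$ if
$g(x)\ge0$ implies $f(x)\ge0$, with $f(x)>0$ when in addition $x\ne0$. Call a
function \emph{positive (negative) definite} if it is positive (negative) at
every $x\ne0$. For quadratic forms, the strict S-Lemma says that $f$ is
strictly copositive with $g$ exactly when $f-\xi g$ is positive definite for
some $\xi>0$.

This fails in higher degrees (see Example \ref{ex:fail}). Zhang, Zhang and Sun
\cite{ZZS} found the exact condition that restores it for continuous, even and
homogeneous functions. Their theorem, the SHS-Lemma, is the subject of this
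paper. A different extension, with polynomial multipliers, was studied by
Jukic \cite{Jukic}.

\subsection{Even Homogeneous Functions}

Fix $n\ge1$, a real number $k\ge0$ and a dilation $(r_1,\cdots,r_n)$, that is,
a tuple of positive numbers. Write
$\delta_\epsilon x=(\epsilon^{r_1}x_1,\cdots,\epsilon^{r_n}x_n)$. A function
$h:R^n\to R$ is \emph{homogeneous of degree $k$} if
\begin{equation}\label{hom}
h(\delta_\epsilon x)=\epsilon^kh(x)\quad\mbox{for all }\epsilon>0,\ x\in R^n.
\end{equation}
Let $\mathcal H$ be the vector space of continuous even functions satisfying
\eqref{hom}, and let $\Sigma$ be the Euclidean unit sphere of $R^n$. Every
$h\in\mathcal H$ has three immediate properties.
\begin{itemize}
\item[(P1)] \emph{If $h>0$ on $\Sigma$, then $h$ is positive definite.}
For $x\ne0$ the norm $\|\delta_\epsilon x\|$ runs continuously from $0$ to
$\infty$, so $\delta_\epsilon x\in\Sigma$ for some $\epsilon>0$.
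\item[(P2)] \emph{The set $h(\Sigma)$ is an interval, possibly a point.}
For $n\ge2$ this is the intermediate value theorem on the connected set
$\Sigma$. For $n=1$ we have $h(1)=h(-1)$.
\item[(P3)] \emph{If $k>0$, then $h(0)=0$; if $k=0$, then $h$ is constant.}
Let $\epsilon\to0$ in \eqref{hom}.
\end{itemize}

\subsection{Model}\label{model}

The application concerns the switched system
\begin{equation}\label{sys}
\dot x=f_{\sigma(t)}(x),\quad x\in R^n,\quad \sigma(t)\in\{1,\cdots,N\},
\end{equation}
with continuous vector fields $f_i$. Let $V$ be continuously differentiable
and positive definite with $V(0)=0$, and put $w_i=\nabla V\cdot f_i$. As in
\cite{ZZS}, it is a standing assumption that $w_1,\cdots,w_N\in\mathcal H$.
Then $V$ is a \emph{Lyapunov function with homogeneous derivative} (LFHD) of
\eqref{sys} if $\min_iw_i$ is negative definite. It is a LFHD of the convex
combination $\dot x=\sum_i\lambda_if_i(x)$ if $\sum_i\lambda_iw_i$ is negative
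definite.

For two linear sub-systems, a quadratic LFHD exists exactly when some convex
combination has one, by Wicks, Peleties and DeCarlo \cite{Wicks} and Feron
\cite{Feron}. The nonlinear version in \cite{ZZS} asserts that a suitable
convex combination exists. Its weights are then found separately in each
example by Young's inequality.

This paper contributes the following:
\begin{itemize}
\item a direct proof of the SHS-Lemma, which also identifies the multiplier;
\item a formula for the weights of the stable convex combination;
\item a short independent proof of the range theorem on which the original
argument was based.
\end{itemize}
These are presented in this order in Section \ref{main}, and Section
\ref{concl} concludes.

\section{Main Results}\label{main}

The classical approach to the S-Lemma shows that the joint range
\[
U=\{(f(x),g(x)):x\in R^n\}
\]
is convex \cite{Dines} and then separates it from a quadrant; see
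\cite{DeLara} for general functions. The only earlier proof of the SHS-Lemma
known to me, that of \cite{ZZS}, has the same plan. It shows that $U$ is
closed, uses curves adapted to the dilation to show that $U$ is an angular
sector, bounds the angle of the sector, and finally chooses a separating line.

The proof below omits all four steps, because the hypothesis already names a
line that works. Connectedness arguments are themselves well established for
quadratic functions \cite{Calabi,Yuan,NguyenSheu}. In particular, the
elementary fact that a combination of $f$ and $g$ without zeros has constant
sign is also used in \cite[proof of Lemma 9]{Wang}.

\subsection{Strict Homogeneous S-Lemma}

\begin{theorem}[SHS-Lemma, {\cite[Theorem 2.2]{ZZS}}]\label{shs}
Let $f,g:R^n\to R$ be continuous, even and homogeneous of the same degree
$k\ge0$ for the same dilation. Consider the statements:
\begin{itemize}
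\item[$(i)$] $f$ is strictly copositive with $g$;
\item[$(ii)$] $f-\xi g$ is positive definite for some $\xi>0$;
\item[$(H)$] there is $(a,b)\ne(0,0)$ such that neither $(a,b)$ nor $(-a,-b)$
lies in $U$.
\end{itemize}
Then $(ii)$ holds if and only if both $(i)$ and $(H)$ hold.

Moreover, if $(i)$ holds and neither $f$ nor $-g$ is positive definite, then
every pair $(a,b)$ as in $(H)$ has $ab>0$, and $(ii)$ holds with $\xi=a/b$.
\end{theorem}

\begin{remark}
In \cite{ZZS}, $(H)$ is described as necessary and sufficient for the
equivalence of $(i)$ and $(ii)$. What is proved there is that $(ii)$ implies
$(i)$, and that under $(i)$ the statements $(ii)$ and $(H)$ are equivalent.
This is the first assertion above. Necessity has to be read in this way: for
$f=x_1^2-x_2^2$ and $g=2x_1x_2$, all three statements are false. The formula
$\xi=a/b$ is an addition.
\end{remark}

\begin{proof}
Assume $(i)$ and $(H)$. By (P1) it suffices to make $f-\xi g$ positive on the
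compact set $\Sigma$. If $f>0$ on $\Sigma$, any sufficiently small $\xi>0$
works. If $g<0$ on $\Sigma$, any sufficiently large $\xi$ works.

Otherwise, choose $u\in\Sigma$ with $f(u)\le0$; then $g(u)<0$ by $(i)$. As $g$
is not negative on all of $\Sigma$, (P2) gives $z\in\Sigma$ with $g(z)=0$;
then $f(z)>0$ by $(i)$. Since $g$ is not constant, $k>0$ by (P3).

The function $h=bf-ag$ has no zero on $\Sigma$. Indeed, at such a zero $x$ we
would have $(f(x),g(x))=t(a,b)$ for some real $t$, and $t\ne0$ by $(i)$. With
$\epsilon=|t|^{-1/k}$, the value of $(f,g)$ at $\delta_\epsilon x$ would be
$\pm(a,b)$, contrary to $(H)$. By (P2), after replacing $(a,b)$ by $(-a,-b)$
if necessary, $h>0$ on $\Sigma$. Evaluating at $z$ and then at $u$ gives
\[
bf(z)>0,\ \mbox{ so }b>0;\qquad ag(u)<bf(u)\le0,\ \mbox{ so }a>0.
\]
Hence $\xi=a/b$ is positive and $f-\xi g=h/b>0$ on $\Sigma$. This proves
$(ii)$ and the last assertion.

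Conversely, assume $(ii)$. Then $f>\xi g$ away from the origin, and
$f(0)\ge\xi g(0)$ by continuity, which gives $(i)$. Also $(f,g)$ cannot equal
$\pm(\xi,1)$ at a nonzero point, since $f-\xi g$ would vanish there. By (P3)
it cannot do so at the origin either. Thus $(H)$ holds with $(a,b)=(\xi,1)$.
\end{proof}

Evenness entered only through the case $n=1$ of (P2). For $n\ge2$ the theorem
therefore holds without it.

\begin{example}\label{ex:fail}
The following variant of \cite[Example 2.1]{ZZS} shows that $(H)$ cannot be
dropped. Let $g=x_1^4-x_2^4$ and $f=g+x_1^2x_2^2$. Then $f\ge g$, and $f,g$
vanish together only at the origin, so $(i)$ holds. However, $f-\xi g$ takes
the opposite values $1-\xi$ and $\xi-1$ at $(1,0)$ and $(0,1)$, so $(ii)$
fails.
\end{example}

\subsection{Application to Switched Nonlinear Systems with Two Sub-systems}

Theorem \ref{shs} yields \cite[Theorem 2.3]{ZZS}, stated here with the same
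$V$ on both sides, together with explicit weights.

\begin{theorem}\label{switch}
Let $N=2$, and let $V,w_1,w_2$ be as in Section \ref{model}. The following are
equivalent:
\begin{itemize}
\item[$(A)$] $V$ is a LFHD of \eqref{sys}, and for some $(a,b)\ne(0,0)$ the
map $(w_1,w_2)$ takes neither of the values $\pm(a,b)$;
\item[$(B)$] $V$ is a LFHD of $\dot x=\lambda f_1(x)+(1-\lambda)f_2(x)$ for
some $\lambda\in[0,1]$.
\end{itemize}
If $(A)$ holds and neither $w_1$ nor $w_2$ is negative definite, one may take
\begin{equation}\label{weight}
\lambda=\frac{|b|}{|a|+|b|}.
\end{equation}
For any $N$, if $V$ is a LFHD of a convex combination, then it is a LFHD of
\eqref{sys}.
\end{theorem}

\begin{proof}
Assume $(A)$. Since $V$ has a minimum at the origin, $w_1(0)=w_2(0)=0$. Thus
$f=-w_1$ and $g=w_2$ satisfy $(i)$, and they satisfy $(H)$ with the pair
$(-a,b)$. By Theorem \ref{shs}, $w_1+\xi w_2$ is negative definite for some
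$\xi>0$, so $(B)$ holds with $\lambda=1/(1+\xi)$. If neither $w_i$ is negative
definite, we may take $\xi=-a/b=|a|/|b|$, which gives \eqref{weight}.

The inequality $\min_iw_i\le\sum_i\lambda_iw_i$ proves the last assertion.
Under $(B)$ it gives the first half of $(A)$. For the second half take
$(a,b)=(1-\lambda,-\lambda)$. A point at which $(w_1,w_2)=\pm(a,b)$ would be
nonzero and would be a zero of $\lambda w_1+(1-\lambda)w_2$, contrary to
$(B)$.
\end{proof}

\begin{example}
For the polynomial system of \cite[Example 2.2]{ZZS},
\begin{align*}
w_1&=7x_1^6+2x_1^3x_2^3-5x_2^6+2x_1^4x_2^2,\\
w_2&=-5x_1^6-x_1^3x_2^3+x_2^6-x_1^4x_2^2,
\end{align*}
and $(A)$ is verified there with $(a,b)=(2,-1)$. Formula \eqref{weight} gives
$\lambda=\frac13$ with no further estimates, and indeed
$\frac13w_1+\frac23w_2=-x_1^6-x_2^6$.

For the non-polynomial system of \cite[Example 2.3]{ZZS}, with $s=x_1^{2/3}$
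and $t=x_2^2$,
\[
w_1=-16s^2+8st+8t^2,\qquad w_2=8s^2+4st-16t^2,
\]
and the pair used there is $(1,-1)$. Now $\lambda=\frac12$, and
$\frac12(w_1+w_2)=-s^2-t^2-3(s-t)^2$.
\end{example}

\subsection{The Joint Range}

The description of $U$ in \cite{ZZS} was not needed above. It is of interest
in itself, and it too has a short proof. The proof uses the normalized map to
the unit circle, which appears for quadratic forms in \cite{Calabi} and serves
in \cite{ZZS} to prove closedness.

\begin{theorem}[{\cite[Theorem 2.1]{ZZS}}]\label{range}
Let $f,g:R^n\to R$ be continuous and homogeneous of the same degree $k\ge0$
for the same dilation. If $k=0$, then $U$ is a point. Suppose $k>0$ and $f,g$
have no common zero other than the origin. Then $U$ is closed. If $f,g$ are
even, $U$ is an angular sector, of angle in $[0,2\pi]$. If $f,g$ are odd, $U$
is a line through the origin when $n=1$, and is $R^2$ when $n\ge2$.
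\end{theorem}

\begin{proof}
Property (P3) does not use evenness, and it settles the case $k=0$. For $k>0$
put $F=(f,g)$ and $C=\{F(x)/\|F(x)\|:x\in\Sigma\}$. Every nonzero point is a
dilate of a point of $\Sigma$, so \eqref{hom} gives
$U=\{tp:t\ge0,\ p\in C\}$. Since $C$ is a compact subset of the unit circle,
$U$ is closed.

If $F$ is even, $C$ is connected for the same reason as in (P2). It is
therefore a point, a closed arc or the whole circle, and $U$ is a sector.

If $F$ is odd, then $C=-C$. For $n=1$, $C$ is an antipodal pair and $U$ is a
line. For $n\ge2$, $C$ is connected. If it omitted a point $p$ of the circle,
it would also omit $-p$ and so lie in one open half-circle, contrary to
$C=-C$. Hence $U=R^2$.
\end{proof}

\section{Conclusions}\label{concl}

The SHS-Lemma was reduced to showing that $bf-ag$ has one sign on the unit
sphere and evaluating it at two points. Apart from the cases where $f$ or $-g$
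is already positive definite, any pair $(a,b)$ that verifies the hypothesis
gives the multiplier $a/b$. For a switched system with two sub-systems, such a
pair likewise gives the weights of a stable convex combination.

\end{document}
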